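# Sharp Swap Gap Bounds for Coordinate Refits in Sparse Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for Rashomon sets of sparse generalized additive models (GAMs) save time by refitting one coefficient when a feature is swapped for a correlated one. Babbar, Li, Zhong and Rudin bounded the resulting excess loss by a multiple of $1-\rho^2$, where $\rho$ is the correlation. Their coefficient is at least $\kappa\sigma^6/32$, where $\sigma^2$ is the ridge parameter and $\kappa$ is the top eigenvalue of the feature correlation matrix. We determine the best possible coefficient as $|\rho|\to1$, for every $\sigma$ and $\kappa$. It has a closed form and is always below $\sigma^2/8$. It is valid at every correlation after multiplication by $1.17$, and without that factor when $\kappa\ge2+\sigma^2/2$. We also bound the drift over any number of consecutive refits, with an optimal leading constant. For binned features with bounded rows, we improve the rate from $1-\rho^2$ to $(1-\rho^2)^2$.

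## 1 Introduction

Practitioners often want to choose among many accurate, interpretable models. For sparse GAMs, the set of near-optimal models, or *Rashomon set*, can be approximated by an ellipsoid once the support is fixed [10]. The GRAM sampler of Babbar et al. [1] explores many supports, and each proposal requires a logistic regression. To reduce this cost, GRAM refits only the new coefficient after a correlated swap and solves the full problem periodically.

The guarantee for this shortcut, [1, Theorem 3.1], has three limitations. It grows with the collinearity of the retained features and with the sixth power of $\sigma$. It assumes an exact optimum before the swap, so it covers only the first refit after a full solve. It also makes no use of the fact that binned features take two values.

Other work addresses related questions. Hanada et al. [5, 6] use the duality gap to certify a model after its data are modified, and [6] already proposes reoptimizing only the coefficients of modified columns. Their certificates are evaluated on the instance at hand. Fox et al. [4] relate the cost of dropping a feature to its correlations, using a quadratic approximation for logistic loss. Performance estimation [3, 9] obtains worst-case guarantees by combining inequalities for smooth convex functions, and has been applied to coordinate methods [7]. We know of no earlier sharpening of the bound in [1], or of any matching lower bound.

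We address all three limitations. Theorem 3.2 identifies the optimal constant for one swap, Theorem 3.3 controls consecutive swaps, and Theorem 3.4 gives the faster rate for binned features. Our proofs borrow the weighted combination of inequalities from [3, 9], the duality gap from [6], and the stability argument of Bousquet and Elisseeff [2]. As in [1], we split the incoming column along and orthogonally to the outgoing one. Lower bounds are proved in Section 4 and upper bounds in Appendix A.

## 2 Background: Feature Swaps and Coordinate Refits

For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=u^\top v/n$, $\|u\|^2=\langle u,u\rangle$, $\|u\|_A^2=\langle u,Au\rangle$, and $\|u\|_1=\frac1n\sum_l|u_l|$. The Euclidean norm of a coefficient vector is $|\omega|$. Given labels $y_l\in\{\pm1\}$, we use the objective analyzed in [1, Appendix A]:

$$\mathcal L(\omega)=F(X\omega)+\frac{|\omega|^2}{2\sigma^2},\qquad F(\eta)=\frac1n\sum_{l=1}^n\ell(y_l\eta_l),\qquad \ell(z)=\log(1+e^{-z}).$$

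Feature columns are centered and satisfy $\|x_k\|=1$. A swap retains a nonempty set $S$ of columns and replaces $x_i$ by $x_j$. Throughout,

$$\rho=\langle x_i,x_j\rangle,\quad \varepsilon=\sqrt{1-\rho^2},\quad s=\sigma^2,\quad \kappa=\lambda_{\max}(X_S^\top X_S/n)\ge1,\quad c=s\kappa .$$

**Definition 2.1** (Swap gap). Let $\hat\omega=(\hat\omega_S,\hat\omega_i)$ be optimal before the swap. After the swap, let $\omega_{\rm cd}$ minimize $\mathcal L$ over the new coefficient with $\hat\omega_S$ fixed, and let $\omega_{\rm full}$ minimize it over all coefficients. The swap gap is $G=\mathcal L(\omega_{\rm cd})-\mathcal L(\omega_{\rm full})$.

In this notation, [1, Theorem 3.1] states that

$$G\le\frac{s\kappa}{32}\Big(|\hat\omega_i|+s\big(1+|\hat\omega_i|/4\big)\Big)^2(1-\rho^2).\tag{1}$$

## 3 Methodology

### 3.1 A Residual View of the Refit

Let $\phi(z)=1/(1+e^z)$, and define the residual vector by $r(\eta)_l=y_l\phi(y_l\eta_l)$. The gradient of $F$ for our inner product is $-r$. Hence every coefficient that has been optimized satisfies

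$$\omega_k=s\langle x_k,r\rangle.\tag{2}$$

The divergence $B(\eta',\eta)=F(\eta')-F(\eta)+\langle r(\eta),\eta'-\eta\rangle$ satisfies

$$2\|r(\eta')-r(\eta)\|^2\le B(\eta',\eta)\le\|\eta'-\eta\|_1.\tag{3}$$

The left side is the standard inequality for a convex function with $\frac14$-Lipschitz gradient [8, Theorem 2.1.5]. The right side holds because $-1<\ell'<0$. If $\omega^*$ is the optimum and $r^*$ its residual, then (2) and (3) give, for any $\omega$ with residual $r$,

$$\mathcal L(\omega)-\mathcal L(\omega^*)\ge2\|r-r^*\|^2+\frac{|\omega-\omega^*|^2}{2s}.\tag{4}$$

A swap can be costly because the outgoing coefficient is large, or because the incoming column explains a large residual. These two quantities share one budget.

**Lemma 3.1** (Residual budget). *For any design matrix, standardized or not,*

$$\|r^*\|^2+\frac{|\omega^*|^2}{2s}\le\frac14.$$

### 3.2 The Worst-Case Swap Gap

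Define

$$M=\max_{0\le\tau\le s}\frac{c\tau}{(4+\tau)(4+\tau+c)},\qquad C(s,\kappa)=\frac{sM}{8}.\tag{5}$$

The maximum is attained at $\tau=\min\{s,2\sqrt{4+c}\}$, so

$$C(s,\kappa)=\begin{cases}\dfrac{\kappa s^3}{8(4+s)(4+s+s\kappa)}&\text{if }s^2\le4(4+s\kappa),\\[3mm]\dfrac{\kappa s^2}{8\big(2+\sqrt{4+s\kappa}\big)^2}&\text{otherwise.}\end{cases}$$

As $\kappa\to\infty$, this increases to $C_\infty=\dfrac{s^2}{8(4+s)}<\dfrac{\sigma^2}{8}$.

**Theorem 3.2** (Sharp swap gap bound).

*(a) For every dataset,*
$$G\le\frac{\kappa s^3}{8(4+s)(4+s\kappa)}(1-\rho^2)\le C_\infty(1-\rho^2).$$

*(b) For every dataset,*
$$G\le\min\{1.17,\ 1+2s\kappa\varepsilon\}\;C(s,\kappa)(1-\rho^2).$$
*If $\kappa\ge2+s/2$, then $G\le C(s,\kappa)(1-\rho^2)$.*

*(c) For every $s>0$ and $\kappa\ge1$, with the supremum taken over datasets having the given $\kappa$ and $\rho$,*
$$\lim_{|\rho|\to1}\ \sup\frac{G}{1-\rho^2}=C(s,\kappa).$$

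The coefficient in (1) is at least $\kappa s^3/32$. Part (a) therefore improves (1) on every instance, by a factor of at least $(4+s)(4+s\kappa)/4>4$. Table 1 compares the constants. Large $s$ matters in practice: Algorithm 2 of [1] sums the log-likelihood, so a prior variance $\sigma_0^2$ there corresponds to $s=n\sigma_0^2$ here.

Table 1: Coefficient of $1-\rho^2$ when $\kappa=10$.

| $\sigma^2$ | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|
| Bound (1), at its smallest | $3.1\times10^{-4}$ | 0.31 | 312.5 | 312,500 |
| $C(\sigma^2,10)$ | $6.0\times10^{-5}$ | 0.017 | 0.78 | 11.0 |

### 3.3 Drift Between Full Solves

Consider $T$ swaps at arbitrary positions, with correlations $\rho_1,\dots,\rho_T$, each followed by a coordinate refit. The initial coefficients may be arbitrary. Let $\Delta_t$ be the excess loss after step $t$ over the optimum on the current support.

**Theorem 3.3** (Drift bound). *Let $\Theta=\sum_t\arccos|\rho_t|$. Then*

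$$\sqrt{\Delta_T}\le\sqrt{\Delta_0}+\sqrt{5C_\infty}\,\Theta.$$

*If $\Delta_0=0$, then also*

$$\Delta_T\le C_\infty\Theta^2\big(1+\sqrt{C_\infty}\,\Theta\big)^2.$$

*For every $s$ and $T$, the leading constant $C_\infty$ is optimal as $\Theta\to0$.*

A sampler can thus guarantee excess loss at most $\delta$ by summing the angles of its swaps and solving the full problem whenever $5C_\infty\Theta^2$ would exceed $\delta$.

### 3.4 Binned Features

**Theorem 3.4** (Faster rate for binned features). *Suppose that the outgoing and incoming columns each take two values.*

*(a) For one swap, $G\le\sqrt2\,\sigma(1-\rho^2)$. The order in $\sigma$ is optimal as $\sigma\to\infty$.*

*(b) Suppose that at each swap $\rho_t\ne0$ and every row of the retained design has Euclidean norm at most $R$. Then*

$$\sqrt{\Delta_T}\le\sqrt{\Delta_0}+\frac{\sigma(R+5)}{\sqrt{32}}\sum_{t=1}^T\frac{1-\rho_t^2}{|\rho_t|}.$$

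*In particular, for one swap,*

$$G\le\frac{\sigma^2(R+5)^2}{32\rho^2}(1-\rho^2)^2.$$

*The constant $1/32$ cannot be reduced. Without a bound on $R$, the gap can be of order $1-\rho^2$.*

For two thresholds of one variable, selecting fractions $\pi_i$ and $\pi_j$ of the data, the summand in (b) equals $2\sinh(\frac12|\operatorname{logit}\pi_i-\operatorname{logit}\pi_j|)$. For small moves, drift is therefore controlled by the total distance the thresholds travel on the logit scale.

## 4 Worst-Case Examples

We describe each example with all labels equal to $+1$. To center it, append the row $(-x,-y)$ for every row $(x,y)$. This preserves all objectives and inner products, and $\pm1$ columns remain two-valued.

### 4.1 The constants in Theorems 3.2 and 3.3 cannot be reduced

Fix $t\in[0,1]$ and an integer $N>\kappa$, and take $n=2J+N$ rows. Let $u$ and $o$ be unit vectors supported on the first $2J$ rows, where $u$ is proportional to a balanced sign vector and $o$ is a positive constant. Let $f_1,\dots,f_N$ be unit vectors supported on the last $N$ rows, with pairwise inner products $-1/(N-1)$. Set

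$$x_i=\sqrt t\,u+\sqrt{1-t}\,f_1,\qquad x_j=\rho x_i+\varepsilon o,$$

and retain the $N$ columns $\sqrt{\kappa/N}\,u+\sqrt{1-\kappa/N}\,f_k$. Their Gram matrix has eigenvalues $\kappa$ and $(N-\kappa)/(N-1)\le1$.

On bounded sets of coefficients, the last $N$ rows contribute $O(n^{-1/2})$ to the loss. As $J\to\infty$, the objectives therefore converge locally uniformly. They are all $1/s$-strongly convex, so their minimizers and the swap gap converge too.

In the limit, only the component $b$ of $\omega_S$ along the unit all-ones direction affects predictions. The new objective becomes

$$\tfrac12\big[\ell(\varepsilon w+h)+\ell(\varepsilon w-h)\big]+\frac{b^2+w^2}{2s},\qquad h=\sqrt\kappa\,b+\rho\sqrt t\,w.$$

The old objective is the case $\rho=1$, which is minimized at zero. The new gradient at zero has norm $\varepsilon/2$, so both refits have size $O(\varepsilon)$ as $\rho\to1$. At that scale, the objective is

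$$\log2-\frac{\varepsilon w}2+\frac{(\sqrt\kappa\,b+\sqrt t\,w)^2}8+\frac{b^2+w^2}{2s}+O(\varepsilon^4).$$

Put $\tau=st$. Minimizing first with $b=0$ and then with $b$ free gives

$$G=\frac{s\varepsilon^2}8\Big(\frac{4+c}{4+c+\tau}-\frac4{4+\tau}\Big)+O(\varepsilon^4)=\frac{s\varepsilon^2}8\cdot\frac{c\tau}{(4+\tau)(4+\tau+c)}+O(\varepsilon^4).$$

Maximizing over $t$ proves the lower bound in Theorem 3.2(c). The upper bound follows from part (b).

For Theorem 3.3, divide the arc from $x_i$ to $x_j$ into $T$ equal swaps. The final coefficients are the same as after the single swap, and $\Theta=\arccos\rho\sim\varepsilon$. Taking $\kappa$ large shows that $C_\infty$ is optimal.

### 4.2 Binned features need a factor of order $\sigma$

Let $n$ be the largest even integer at most $\sigma$, for large $\sigma$, and let $\mu=2/n$. Take $x_i$ to be a sign vector with sum zero. Obtain $x_j$ by changing one $-1$ to $+1$, so that $x_j$ has mean $\mu$ and $\rho=1-\mu$. Retain $J$ copies of every sign vector with sum zero. These span $\mathbf1^\perp$, and the old optimum is zero.

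The coordinate refit has loss at least the binary entropy of $(1+\mu)/2$, which is at least $\log2-\mu^2$. The full refit can produce the predictor $\mathbf1$ by giving $x_j$ the coefficient $1/\mu$. This costs

$$\ell(1)+\frac{n^2}{8s}+O(1/J)\le\log2-\frac14+O(1/J).$$

Since $1-\rho^2\le4/n$, taking $J$ large gives $G/(1-\rho^2)\ge(1/16-o(1))\sigma$.

### 4.3 The quadratic rate is sharp and requires bounded rows

Let $\mathcal I$ contain a fraction $\delta$ of the rows. Take $x_i=\mathbf1$, and obtain $x_j$ by changing its sign on $\mathcal I$, so $\rho=1-2\delta$. Retain an even number $N$ of columns that equal $1$ on $\mathcal I$. Off $\mathcal I$, half of them equal a balanced sign vector $u$ and half equal $-u$. Thus $R^2=N$.

By symmetry, the retained coefficients share a common value $b/N$ at each optimum. The old ($+$) and new ($-$) objectives reduce to

$$(1-\delta)\ell(w)+\delta\,\ell(b\pm w)+\frac{w^2+b^2/N}{2s}.$$

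Their minimizers satisfy $b_\pm=sN\delta\,\phi(b_\pm\pm w_\pm)$. As $\delta\to0$, both $w_\pm$ tend to the root $a>0$ of $a=s\phi(a)$. By (4), $G\ge(b_+-b_-)^2/(2sN)$. For fixed $N$, this gives

$$G\ge\big(\tanh^2(a/2)-o(1)\big)\frac{sR^2}{32}(1-\rho^2)^2.$$

Taking $N$ and $s$ large shows that $1/32$ is optimal. If instead $N=1/\delta$, then $b_\pm$ tend to the distinct roots of $b=s\phi(b\pm a)$. The gap is then at least a positive multiple of $1-\rho^2$.

## 5 Conclusion

We determined the worst-case cost of a coordinate refit to first order in $1-\rho^2$, for all ridge parameters and all levels of collinearity. We also obtained a sharp drift bound and a quadratic rate for binned features. When $\kappa<2+\sigma^2/2$, we do not know whether $C(\sigma^2,\kappa)$ is valid at every correlation without the factor $1.17$. Our results concern swaps and the training objective. They do not cover additions, removals, or the determinant term in GRAM's score.

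## A Proofs

Negating an incoming column only negates its fitted coefficient. A swap with $|\rho|=1$ cannot increase the excess loss. We therefore assume $0\le\rho<1$ throughout.

### A.1 Proof of Lemma 3.1

The function $h(z)=(1+e^z)/4-\phi(z)-z/2$ vanishes at zero. Its derivative

$$h'(z)=\frac{e^{3z}+e^z-2}{4(1+e^z)^2}$$

has the sign of $z$, so $h\ge0$. Multiplying by $\phi(z)$ gives $\phi(z)^2+z\phi(z)/2\le1/4$. Averaging over the margins gives $\|r^*\|^2+\frac12\langle r^*,X\omega^*\rangle\le\frac14$. By (2), the inner product equals $|\omega^*|^2/s$. □

We will use the following consequence. If $x$ is a unit column of the design and $e\perp x$ is a unit vector, then (2) and the lemma give

$$\langle r^*,e\rangle^2+(1+s/2)\langle r^*,x\rangle^2\le\tfrac14.\tag{6}$$

### A.2 Proof of Theorem 3.2(a) and (b)

**Step 1: Reduction to one direction.** Define the operators $K=s\sum_{k\in S}x_k\langle x_k,\cdot\rangle$, $A=s\,x_j\langle x_j,\cdot\rangle$, and $Q=4I+A$. Note that $0\preceq K\preceq cI$.

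Let $\eta_0,\eta_1,\eta_2$ be the predictors of $\hat\omega,\omega_{\rm cd},\omega_{\rm full}$, with residuals $r_0,r_1,r_2$. Set

$$v=r_0-r_1,\qquad u=r_0-r_2,\qquad d=s\big(x_j\langle x_j,r_0\rangle-x_i\langle x_i,r_0\rangle\big).$$

By (2), $\eta_1-\eta_0=d-Av$ and $\eta_2-\eta_1=Av-(K+A)u$. The penalty of $\omega_{\rm cd}$ minus that of $\omega_{\rm full}$ is

$$\tfrac12\big(\|r_0\|_K^2+\|r_1\|_A^2-\|r_2\|_{K+A}^2\big)=-\langle r_0,\eta_2-\eta_1\rangle+\tfrac12\|v\|_A^2-\tfrac12\|u\|_{K+A}^2.$$

Apply (3) once directly and once through $\eta_0$:

$$\begin{aligned}F(\eta_1)-F(\eta_2)&\le\langle r_1,\eta_2-\eta_1\rangle-2\|v-u\|^2,\\F(\eta_1)-F(\eta_2)&\le\langle r_1,\eta_0-\eta_1\rangle+\langle r_0,\eta_2-\eta_0\rangle-2\|v\|^2-2\|u\|^2.\end{aligned}$$

Adding the penalty difference to each gives

$$\begin{aligned}G&\le\langle v,(Q+K)u\rangle-\tfrac12\|v\|_Q^2-\tfrac12\|u\|_{Q+K}^2,\\G&\le\langle v,d\rangle-\tfrac12\|v\|_Q^2-\tfrac12\|u\|_{Q+K}^2.\end{aligned}$$

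If $v=0$, then $G=0$. Otherwise put $q=\|v\|_Q^2$, $k=\|v\|_K^2$, and $\lambda=q/(q+k)$. Weight the two inequalities by $\lambda$ and $1-\lambda$. The terms containing $u$ total at most $\lambda^2(q+k)/2=\lambda q/2$. Hence

$$G\le(1-\lambda)\Big(\langle v,d\rangle-\frac q2\Big)\le\frac{k\,\langle v,d\rangle^2}{2q(q+k)}.\tag{7}$$

The last expression is invariant under rescaling $v$, so we now take $\|v\|=1$. Then $k\le c$ and $q=4+\tau$, where $\tau=s\langle v,x_j\rangle^2\in[0,s]$.

**Step 2: Applying the residual budget.** The vectors $e_i=(x_j-\rho x_i)/\varepsilon$ and $e_j=(\rho x_j-x_i)/\varepsilon$ are unit vectors orthogonal to $x_i$ and $x_j$, respectively. Expanding gives

$$\langle v,d\rangle=s\varepsilon\big(\langle v,x_j\rangle\langle r_0,e_i\rangle+\langle v,e_j\rangle\langle r_0,x_i\rangle\big).\tag{8}$$

By Cauchy–Schwarz and (6),

$$\langle v,d\rangle^2\le\frac{s^2\varepsilon^2}4\Big(\langle v,x_j\rangle^2+\frac2{2+s}\langle v,e_j\rangle^2\Big)\le\frac{s^2\varepsilon^2(2+\tau)}{4(2+s)}.$$

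Thus $G\le U\varepsilon^2$, where

$$U=\frac{s^2}{8(2+s)}\max_{0\le\tau\le s}\frac{c(2+\tau)}{(4+\tau)(4+\tau+c)}.$$

The bounds $\frac{2+\tau}{4+\tau}\le\frac{2+s}{4+s}$ and $\frac c{4+\tau+c}\le\frac c{4+c}$ prove (a).

The function being maximized increases until $2+\tau=\sqrt{4+2c}$ and then decreases. If $\kappa\ge2+s/2$, its maximum on $[0,s]$ is at $\tau=s$. In that case $U=C(s,\kappa)$.

**Step 3: The factor 1.17.** Suppose $\kappa<2+s/2$. The maximum in $U$ is then $c/(\sqrt2+\sqrt{2+c})^2$. In the two regimes of $C$, the ratio $U/C$ equals

$$\frac{(4+s)(4+s+c)}{(2+s)(\sqrt2+\sqrt{2+c})^2}\qquad\text{and}\qquad\frac{s\,(2+\sqrt{4+c})^2}{(2+s)(\sqrt2+\sqrt{2+c})^2}.$$

For fixed $c$, the ratio is continuous and increasing in $s$ on $2+s\ge\sqrt{4+2c}$. Since $s\le c$, it suffices to take $s=c$.

In the first regime, $z=\sqrt{1+c/2}<2.1$, and the ratio is $1+\big(\frac{z-1}{z+1}\big)^2<1.13$. In the second, put $h=(2+c)^{-1/2}$. Since $\sqrt{4+c}\le h^{-1}+h$, the ratio is at most

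$$\frac{(1-\sqrt2h)(1+h)^4}{1+\sqrt2h}.$$

The logarithmic derivative is $\frac4{1+h}-\frac{2\sqrt2}{1-2h^2}$. It is decreasing and vanishes at $h=0.2447\ldots$, where the value is $1.166\ldots<1.17$.

**Step 4: The exact constant.** Step 2 ignored the part of the budget spent on $\hat\omega_S$. In full, Lemma 3.1 reads

$$\|r_0\|^2+\tfrac s2\langle r_0,x_i\rangle^2+\tfrac12\|r_0\|_K^2\le\tfrac14.$$

Let $V$ be the rotation taking $(x_i,e_i)$ to $(x_j,e_j)$ and fixing the orthogonal complement of their common plane. Set $r=Vr_0$. The operator norm of $V-I$ is $\sqrt{2-2\rho}\le\sqrt2\varepsilon$, and $\|r_0\|\le\frac12$. Therefore

$$E:=\|r\|^2+\tfrac s2\langle r,x_j\rangle^2+\tfrac12\|r\|_K^2\le\tfrac14+\tfrac12\langle r-r_0,K(r+r_0)\rangle\le\tfrac14(1+2c\varepsilon).$$

Apply Lemma A.1 below with $x=x_j$ and $e=e_j$. Together with (7) and (8), it gives

$$G\le\tfrac12s\varepsilon^2ME\le(1+2c\varepsilon)\,C(s,\kappa)\,\varepsilon^2.\qquad\square$$

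### A.3 The Geometric Inequality

**Lemma A.1.** *Let $0<s\le c$ and $0\preceq K\preceq cI$, and define $M$ by (5). Let $x,e,v$ be unit vectors with $e\perp x$. Put $q=4+s\langle v,x\rangle^2$ and $k=\|v\|_K^2$. For every vector $r$,*

$$\frac{sk}{q(q+k)}\big(\langle v,x\rangle\langle r,e\rangle+\langle v,e\rangle\langle r,x\rangle\big)^2\le ME,$$

*where $E=\|r\|^2+\frac s2\langle r,x\rangle^2+\frac12\|r\|_K^2$.*

*Proof.* **Step 1: Setup.** We may assume $k>0$ and $v=\sqrt t\,x+\sqrt{1-t}\,f$, where $f\perp x$ is a unit vector. Put

$$\tau=st,\quad\alpha=1-\frac kc,\quad\gamma=\langle r,x\rangle,\quad g=\langle r,f\rangle,\quad\zeta=\langle r,v\rangle=\sqrt{1-t}\,g+\sqrt t\,\gamma.$$

The expression in parentheses in the lemma is the inner product of $e$ with $\sqrt t(r-\gamma x)+\sqrt{1-t}\,\gamma f$. This vector has squared norm

$$\begin{aligned}\Gamma&=t(\|r\|^2-\gamma^2-g^2)+(\sqrt t\,g+\sqrt{1-t}\,\gamma)^2\\&=t\|r\|^2+(1-4t)\gamma^2+2\sqrt t\,\gamma\zeta.\end{aligned}\tag{9}$$

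It suffices to prove $\Gamma\le WE$, where $W=Mq(q+k)/(sk)$. Splitting $I=K/c+(I-K/c)$ and applying Cauchy–Schwarz to each part gives

$$|\zeta|\le\|r\|_K/\sqrt c+\sqrt\alpha\,\|r\|.\tag{10}$$

Finally, let $\beta=\frac2{2+s}$, $D=(4+s)(4+s+c)$, and $\tau_0=\frac{2(c-s)}{2+s}\ge0$. Expanding both sides verifies that, for every $t$,

$$W_1:=\frac{q(q+c)}D=t+\beta(1-t)-\frac{s(1-t)(\tau-\tau_0)}D.\tag{11}$$

**Step 2: The case $s\le8$ or $s^2\le4(4+c)$.** Either condition implies $\tau_0\ge\max\{0,(s-8)/2\}$.

Let $W_0=Mq(q+c)/(sc)$. Evaluating the function in (5) at $\tau$ and at $s$ shows that $W_0\ge\max\{t,W_1\}$. Also,

$$\frac W{W_0}=1+\frac{q\alpha}{(1-\alpha)(q+c)}\ge1+\frac{q\alpha}{q+c}.$$

With $Z=1+2/c+c/q$, inequality (10) and Cauchy–Schwarz give $\zeta^2/Z\le\frac12\|r\|_K^2+\frac{q\alpha}{q+c}\|r\|^2$. Hence

$$WE\ge t(\|r\|^2-\gamma^2-g^2)+W_1\big(g^2+\gamma^2/\beta+\zeta^2/Z\big).$$

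By the Sherman–Morrison formula in the variables $(g,\gamma)$,

$$\sup_{(g,\gamma)\ne0}\frac{(\sqrt t\,g+\sqrt{1-t}\,\gamma)^2}{g^2+\gamma^2/\beta+\zeta^2/Z}=t+\beta(1-t)-\frac{t(1-t)(1+\beta)^2}{Z+1-t+\beta t}.$$

The last denominator is at most $Z+1$. By (9) and (11), it is enough to show that

$$s(\tau-\tau_0)(Z+1)\le tD(1+\beta)^2.$$

This is immediate if $\tau\le\tau_0$, so assume $\tau>\tau_0$. Since $(4+s)^3\ge(s+8)(2+s)^2$, we have $D(1+\beta)^2\ge(s+8)(4+s+c)$. It remains to prove

$$\Big(1-\frac{\tau_0}\tau\Big)\Big(2+\frac2c+\frac cq\Big)\le\frac{s+8}{s^2}(4+s+c).\tag{12}$$

First, $1-\tau_0/\tau\le1-\tau_0/s\le(s+8)/(2s)$ and $c\ge s$. Thus

$$\Big(1-\frac{\tau_0}\tau\Big)\Big(2+\frac2c\Big)\le\frac{(s+8)(s+1)}{s^2}.$$

Second,

$$\frac{1-\tau_0/\tau}{4+\tau}\le\frac1{4+4\tau_0}\le\frac1{\max\{4,2s-12\}}\le\frac{s+8}{s^2},$$

where the first inequality rearranges to $(\tau-2\tau_0)^2+4\tau_0\ge0$. Adding the first estimate to $c$ times the second proves (12).

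**Step 3: The case $s>8$ and $s^2>4(4+c)$.** Put $z=\sqrt{4+c}>\sqrt{12}$ and $m=2+z$. Then $M=c/m^2=1-4/m$, and

$$sW=\frac{q^2}{m^2(1-\alpha)}+\frac{qc}{m^2}=\tau+4\alpha+Y,\qquad Y=\frac{(2(1-\alpha)-q/m)^2}{1-\alpha}.$$

Using $M\ge cs/D$ and (11) at $t=0$, we get $4z^2/m^2\ge4s(4+c)/D\ge s\beta>1$. In particular, $cW\ge sW\ge4z^2/m^2>1$.

Let $\chi=1-m\alpha/z-\tau/(2z)$, so that $Y=(4z^2/m^2)\chi^2/(1-\alpha)$. Since $1/(s\beta)=\frac12+\frac1s$,

$$\Big(\frac12+\frac1s\Big)Y\ge\frac{\chi^2}{1-\alpha}\ge2\chi-(1-\alpha)=1-\Big(1+\frac4z\Big)\alpha-\frac\tau z.\tag{13}$$

For any $b\in(0,4]$, inequality (10), the AM–GM inequality, and $cW>1$ give

$$2\sqrt t\,|\gamma\zeta|\le\frac W2\|r\|_K^2+2t\gamma^2+\frac{b\alpha}s\|r\|^2+\frac\tau b\gamma^2.$$

Substitute this into the second line of (9), then use $\|r\|^2\ge\gamma^2$ and (13):

$$\begin{aligned}WE-\Gamma&\ge\frac{Y+(4-b)\alpha}s\|r\|^2+\Big(\frac{sW}2-1+2t-\frac\tau b\Big)\gamma^2\\&\ge\Big[\alpha\Big(1-\frac4z+\frac{4-b}s\Big)+\tau\Big(\frac12-\frac1z-\frac1b+\frac2s\Big)\Big]\gamma^2.\end{aligned}$$

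If $z\ge4$, the choice $b=4$ makes the coefficients of $\alpha$ and $\tau$ nonnegative. If $\sqrt{12}<z<4$, choose $b=8/3$. Then $s\le z^2-4<12$, and both coefficients are positive because

$$s\Big(\frac4z-1\Big)\le(z-1)(4-z)\le5\sqrt{12}-16<\frac43,\qquad\frac18-\frac1{\sqrt{12}}+\frac16>0.\qquad\square$$

### A.4 Proof of the Bounds in Theorem 3.3

**Step 1: Interpolating one swap.** Consider swap $t$, and keep the retained coefficients at their current values. Rotate the swapped column along $x(\theta)=x_i\cos\theta+e_i\sin\theta$ for $0\le\theta\le\arccos\rho_t$. Its derivative $e$ is a unit vector orthogonal to $x$.

Let $\Delta(\theta)$ be the excess loss of the coordinate refit for this column. It starts at a value at most $\Delta_{t-1}$ and ends at $\Delta_t$. It is continuously differentiable by the implicit function theorem.

Let $r$ and $r^*$ be the residuals of the coordinate and full refits, and put $v=r-r^*$. Subscripts will denote inner products with $x$ and $e$. The envelope theorem, (2), and (4) give

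$$\Delta'=-s(r_xr_e-r_x^*r_e^*),\qquad2\Delta\ge(4+s)v_x^2+4v_e^2.$$

**Step 2: Bounding the derivative.** For any real $b$, Cauchy–Schwarz gives

$$s|v_xb+r_x^*v_e|\le4\sqrt{C_\infty\Delta}\,\sqrt{b^2+(1+s/4)(r_x^*)^2}.$$

We apply this to both forms of

$$r_xr_e-r_x^*r_e^*=v_xr_e+r_x^*v_e=v_xr_e^*+r_x^*v_e+v_xv_e.$$

For $b=r_e$, the last square root is at most $\sqrt5/2$, by $|r_e|\le1$ and (6). For $b=r_e^*$, it is at most $1/2$, by (6). Also, $s|v_xv_e|\le\sqrt{2C_\infty}\,\Delta$. Wherever $\Delta>0$, it follows that

$$\big|(\sqrt\Delta)'\big|\le\sqrt{C_\infty}\,\min\big\{\sqrt5,\ 1+\sqrt{\Delta/2}\big\}.$$

**Step 3: Integration.** Concatenate the arcs, and let $\theta$ denote the accumulated angle. Between arcs, $\Delta$ can only jump downward. Integrating the first bound in the minimum proves the first claim.

If $\Delta_0=0$, this also gives $\sqrt{\Delta(\theta)}\le\sqrt{5C_\infty}\,\theta$. Substituting into the second bound and integrating yields

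$$\sqrt{\Delta_T}\le\sqrt{C_\infty}\,\Theta+\sqrt{5/8}\,C_\infty\Theta^2.\qquad\square$$

### A.5 Proof of the Bounds in Theorem 3.4

For $k\in\{i,j\}$, write $x_k=(z_k-\pi_k)/\sqrt{\nu_k}$. Here $z_k\in\{0,1\}^n$ has mean $\pi_k$, and $\nu_k=\pi_k(1-\pi_k)\le\frac14$. Expectations are over a uniformly chosen row.

**Step 1: Part (a).** Every function of $z_i$ is affine, so $x_j-\rho x_i=(z_j-\mathbb E[z_j\mid z_i])/\sqrt{\nu_j}$. The mean absolute deviation of a Bernoulli variable is twice its variance. Applying this conditionally on $z_i$ gives

$$\|x_j-\rho x_i\|_1=2\sqrt{\nu_j}\,\varepsilon^2\le\varepsilon^2.$$

The same bound holds with $i$ and $j$ exchanged.

By (2), at coefficients $(\omega_S,w)$ with predictor $\eta$, the new objective equals a constant plus

$$B(\eta,\eta_0)+\frac{|\omega_S-\hat\omega_S|^2+(w-s\langle x_j,r_0\rangle)^2}{2s}.$$

This expression, the duality gap used in [6], is nonnegative. Its value at $(\hat\omega_S,\rho\hat\omega_i)$ therefore bounds $G$. Use (3), the bound $|r_{0,l}|\le1$, and $|\hat\omega_i|\le\sigma/\sqrt2$ from Lemma 3.1:

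$$G\le|\hat\omega_i|\varepsilon^2+\frac s2\langle x_j-\rho x_i,r_0\rangle^2\le\frac{\sigma\varepsilon^2}{\sqrt2}+\frac{\sigma^2\varepsilon^4}2.$$

This proves (a) when $\sigma\varepsilon^2\le1$. Otherwise, use that $\ell$ is $1$-Lipschitz and the old optimum has loss at most $\log2$:

$$G\le\mathcal L(\hat\omega_S,\rho\hat\omega_i)\le\log2+\frac{\sigma\varepsilon^2}{\sqrt2}\le\sqrt2\,\sigma\varepsilon^2.$$

**Step 2: Decomposing the swap for part (b).** Fix any $\omega=(\omega_S,w)$. Let $\mathcal L_x$ be the objective with column $x$ in the swapped position, and let $\Delta_x=\mathcal L_x(\omega)-\min\mathcal L_x$. With $\xi=1/\rho-\rho$, we will prove

$$\big|\sqrt{\Delta_{x_j}}-\sqrt{\Delta_{x_i}}\big|\le\frac{\sigma(R+5)\xi}{\sqrt{32}}.\tag{14}$$

A coordinate refit can only lower the loss, so summing (14) over the swaps proves (b). Since (14) is symmetric, assume $\nu_i\le\nu_j$.

Put $g=\sqrt{\nu_i\nu_j}$, and write $\pi_i(1-\pi_j)=g\zeta$ and $\pi_j(1-\pi_i)=g/\zeta$. The two ways for $z_i$ and $z_j$ to disagree have probabilities $g(\zeta-\rho)$ and $g(1/\zeta-\rho)$. Hence $\rho\le\zeta\le1/\rho$, and the fraction of disagreeing rows satisfies

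$$\delta=g(\zeta+1/\zeta-2\rho)\le g\xi.$$

In particular, $\delta\le\xi/4$ and $\delta/\sqrt{\nu_j}\le\xi/2$. The covariance $\rho g$ is at most $\nu_i$, so $\rho\le\sqrt{\nu_i/\nu_j}\le1$.

The intermediate column $\tilde x=(z_i-\pi_j)/\sqrt{\nu_j}$ equals $x_j$ outside the disagreeing rows. It also satisfies

$$\|\tilde x-x_i\|^2=\Big(1-\sqrt{\nu_i/\nu_j}\Big)^2+\frac{(\pi_i-\pi_j)^2}{\nu_j}\le(1-\rho)^2+\frac{\xi^2}4\le\frac{\xi^2}2.$$

**Step 3: From $x_i$ to $\tilde x$.** Move the column along the segment with velocity $h=\tilde x-x_i$, keeping $\omega$ fixed. Let stars refer to the current optimum. Then

$$\Delta'=-(w-w^*)\langle r,h\rangle-w^*\langle r-r^*,h\rangle.$$

By (4), $\|r\|\le1$, and $(w^*)^2\le s/2$,

$$|\Delta'|\le\|h\|\sqrt\Delta\,\sqrt{2s+(w^*)^2/2}\le\tfrac32\sigma\|h\|\sqrt\Delta.$$

Thus $\sqrt\Delta$ changes by at most $\frac34\sigma\|h\|\le3\sigma\xi/\sqrt{32}$.

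**Step 4: From $\tilde x$ to $x_j$.** The difference $\mathcal L_{x_j}-\mathcal L_{\tilde x}$ involves only the disagreeing rows. Its gradient in $\omega_S$ has norm at most $\delta R$. On those rows $|x_j|+|\tilde x|=1/\sqrt{\nu_j}$, so its derivative in $w$ has magnitude at most $\delta/\sqrt{\nu_j}$. The difference is therefore $\Lambda$-Lipschitz, with $\Lambda=(R+2)\xi/4$.

Let $a$ be the distance between the two minimizers. By (4), the minimizer of $\mathcal L_{x_j}$ has excess loss at least $a^2/(2s)$ under $\mathcal L_{\tilde x}$, and it lies within $a+\sqrt{2s\Delta_{\tilde x}}$ of $\omega$. Hence

$$\Delta_{x_j}\le\Delta_{\tilde x}-\frac{a^2}{2s}+\Lambda\Big(a+\sqrt{2s\Delta_{\tilde x}}\Big)\le\Big(\sqrt{\Delta_{\tilde x}}+\Lambda\sqrt{s/2}\Big)^2.$$

The same argument applies with the two objectives exchanged. So $\sqrt\Delta$ changes by at most $\sigma(R+2)\xi/\sqrt{32}$ in this step. Adding the bound from Step 3 proves (14). □
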